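# ON THE DIMENSION-FREE RATE OF THE TIME DISCRETIZATION OF STOCHASTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the value of the Euler discretization of a stochastic optimal control problem converges, uniformly in the dimensions of the state and of the noise. The dynamics are Lipschitz in the state and the control, the gradients of the costs grow at most linearly, and the modulus of continuity in time has a concave square. For normalized data and every compact set of control values, we determine the worst-case error up to absolute constants. It is governed by the packing numbers of the control set. For a ball of $\mathbb R^r$ and data that are autonomous or $\frac12$-Hölder in time, its exact order is $h^{1/(r+2)}$, where $h$ is the time step. The examples have a dimension that grows with $1/h$. For the ball, the lower bound persists if the dynamics are solved exactly and the switching times are chosen adaptively, and a single problem in a Hilbert space attains it up to a logarithmic factor. In particular, the known order $1/4$ cannot hold uniformly in the state dimension when $r\ge3$.

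## 1. Introduction

A standard way to approximate a stochastic optimal control problem is to freeze the control on the intervals of a grid with step $h=1/N$ and to replace the state equation by its Euler scheme. Bonnans, Gianatti and Silva [4] proved, under general assumptions, that the resulting value function $V^h$ converges to the value function $V$ of the original problem, and that the discrete optimal controls form a minimizing sequence. Their estimates on the states rest on martingale inequalities and Grönwall's lemma, which do not involve the dimension. Their convergence proof also uses the density of step controls, and it gives no error estimate.

Error estimates have been obtained by another route. For possibly degenerate diffusions, with data that are Lipschitz in space and $\frac12$-Hölder in time, Krylov [9] showed that piecewise constant controls lose at most $Ch^{1/6}$. A related bound was proved by analytical methods in [1]. Jakobsen, Picarelli and Reisinger [7] improved the order to $1/4$, which is the best published order that we know in this generality. It carries over to the Euler scheme (see [12] and [3], Sect. 3.1). It has also been obtained for path-dependent McKean–Vlasov problems under a structural condition [2]. The proofs in [7, 9] mollify a value function in a state space of fixed dimension $n$. Since these estimates enter the analysis of methods designed for large $n$, as in [3], one would like to know what remains of them when $n$ is unrestricted.

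We answer this question in the framework of [4]. Unlike [7], that framework bounds the derivatives of the data with respect to the control, so the geometry of the control set $U$ matters. Let $\delta_K$ be the largest possible separation of $K$ points of $U$, and let $\omega$ be the modulus of continuity of the data in time, with $\omega^2$ concave. We prove that the largest error, over all dimensions and all normalized data, is comparable to

$$
\max_{1\le K\le N}\ \min\Big\{\delta_K,\ \max\{\sqrt{Kh},\,\omega(Kh)\}\Big\},
$$

with absolute constants. For autonomous or $\frac12$-Hölder data, this is of order $h^{1/(r+2)}$ if $U$ is the unit ball of $\mathbb R^r$, and it equals $\min\{1,\sqrt{rh}\}$ if $U$ consists of $r$ orthonormal vectors. Thus the convergence in [4] is uniform in the dimensions of the state and of the noise. For a ball, however, the number of steps that guarantees a given accuracy is exponential in the dimension of the control. The exponent $1/(r+2)$ is larger than $1/4$ for $r=1$, smaller than $1/4$ for $r\ge3$, and smaller than $1/6$ for $r\ge5$. Our examples are degenerate, have concave costs, and have dimension polynomial in $N$. We make no claim about the best order in a fixed dimension.

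For the upper bound, we give each of $K$ control values its own supply of noise and reorder a rapidly switching control into steps of length $h$. Separate supplies of noise are familiar from bandit problems ([10], Sect. 4.6, and [11]) and are related to Knight's theorem [8]. The point here is that the reordering costs only $\sqrt{Kh}+\omega(Kh)$, although the coefficients depend on the state. For the lower bound, we use disjoint bumps centered at a packing, in the spirit of the lower bounds for empirical measures in [5]. Each bump sends the noise in a new direction. A control with few switches then produces a sparse state, which the terminal cost penalizes. This differs from the delay problems of [6], where the state is infinite dimensional but the noise enters through a fixed finite dimensional space.

Section 2 contains the setting and some standard estimates, whose proofs are left to the Appendix. The upper bound is proved in Section 3 and the examples are built in Section 4. Section 5 combines them in Theorem 5.1, our main result, and draws its consequences.

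## 2. Preliminaries

We take the horizon equal to $1$ and the initial time equal to $0$. Vectors carry the Euclidean norm, matrices the Frobenius norm, and derivatives the induced operator norm. The control set $U$ is a non-empty compact subset of the closed unit ball of $\mathbb R^r$.

### 2.1. Continuous time problem

Let $W$ be an $m$-dimensional standard Brownian motion, and let $\mathcal U$ be the set of $U$-valued processes that are progressively measurable for its completed filtration. For $x\in\mathbb R^n$ and $u\in\mathcal U$, the state and the cost are given by

$$
\mathrm dy(t)=f(t,y(t),u(t))\,\mathrm dt+\sigma(t,y(t),u(t))\,\mathrm dW(t),\qquad y(0)=x,
$$

$$
J(x,u):=\mathbb E\Big[\int_0^1\ell(t,y(t),u(t))\,\mathrm dt+g(y(1))\Big].
$$

The value is $V(x):=\inf_{u\in\mathcal U}J(x,u)$.

We say that $u\in\mathcal U$ *has $N$ pieces* if, almost surely, $[0,1]$ can be divided into at most $N$ intervals on each of which $u$ is constant. These intervals may be random.

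### 2.2. Discrete time problem

Let $h=1/N$ and $t_k=kh$. An *$h$-system* consists of a filtration $(\mathcal G_k)$, random vectors $\Delta_{k+1}$ and controls $u_k$, for $0\le k<N$. Each $\Delta_{k+1}$ is $\mathcal G_{k+1}$-measurable, independent of $\mathcal G_k$, and has law $\mathcal N(0,hI_m)$. Each $u_k$ is $\mathcal G_k$-measurable and $U$-valued. The state of the system is defined by

$$
y_{k+1}=y_k+hf(t_k,y_k,u_k)+\sigma(t_k,y_k,u_k)\Delta_{k+1},\qquad y_0=x,
$$

and its cost by

$$
J^h(x,u):=\mathbb E\Big[h\sum_{k<N}\ell(t_k,y_k,u_k)+g(y_N)\Big].
$$

As in [4], $V^h(x)$ is the infimum of this cost when $\Delta_{k+1}=W(t_{k+1})-W(t_k)$ and $u_k$ is a Borel function of $\Delta_1,\dots,\Delta_k$. For such a control, $\tilde u\in\mathcal U$ denotes the process equal to $u_k$ on $[t_k,t_{k+1})$.

### 2.3. Assumptions

Fix a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$, $\omega(1)\le1$ and $\omega^2$ is concave. The choice $\omega=0$ corresponds to autonomous data. The inequalities below are required for all $s,t\in[0,1]$, all $y\in\mathbb R^n$ and all $u$ in the convex hull of $U$.

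**(H1)** For $\varphi=f,\sigma$, the map $\varphi(t,\cdot,\cdot)$ is $C^1$, and

$$
|\varphi|\le L(1+|y|),\qquad |\varphi_y|+|\varphi_u|\le L,\qquad |\varphi(t,y,u)-\varphi(s,y,u)|\le L\omega(|t-s|).
$$

**(H2)** The maps $\ell(t,\cdot,\cdot)$ and $g$ are $C^1$, and

$$
|\ell|+|g|\le L(1+|y|)^2,\qquad |\ell_y|+|\ell_u|+|\nabla g|\le L(1+|y|),
$$

$$
|\ell(t,y,u)-\ell(s,y,u)|\le L\omega(|t-s|).
$$

These are the assumptions of [4], imposed for every $t$ and on the convex hull of $U$. The normalizations only affect $L$: the control can be rescaled, and every modulus on $[0,1]$ is bounded by a multiple of one with a concave square.

For a fixed problem, we use the following results of [4].

- The discrete value functions satisfy the Dynamic Programming Principle, and the infimum defining $V^h(x)$ is attained ([4], Thm. 3.4 and Rem. 3.7).
- As $h\to0$, we have $J^h(x,u)-J(x,\tilde u)\to0$ uniformly in the discrete control $u$ ([4], Lem. 5.1), and $V^h(x)\to V(x)$ ([4], Thm. 5.2).

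To describe the rate, set $\delta_1:=2$ and, for $K\ge2$,

$$
\delta_K:=\max_{u^1,\dots,u^K\in U}\ \min_{i\ne i'}|u^i-u^{i'}|.
$$

Thus $\delta_K=0$ if $U$ has fewer than $K$ points. Finally, define

$$
\Phi(s):=\max\{\sqrt s,\omega(s)\},\qquad
\varepsilon_h:=\max_{1\le K\le N}\min\{\delta_K,\Phi(Kh)\}. \tag{2.1}
$$

Note that $\Phi(h)\le\varepsilon_h\le1$.

### 2.4. Estimates on the discrete states

In this subsection and in Section 3, $C$ denotes a constant that depends only on $L$. It does not depend on $n$, $m$, $r$, $U$, $\omega$ or the time step.

**Lemma 2.1.** *Assume* **(H1)**–**(H2)**. *Every $h$-system has the following properties.*

(i) *For adapted square integrable $a_k\in\mathbb R^n$ and $b_k\in\mathbb R^{n\times m}$,*

$$
\mathbb E\max_{p\le N}\Big|\sum_{k<p}(ha_k+b_k\Delta_{k+1})\Big|^2\le8h\sum_{k<N}\mathbb E\big[|a_k|^2+|b_k|^2\big]. \tag{2.2}
$$

(ii) $\mathbb E\max_k|y_k|^2\le C(1+|x|^2)$.

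(iii) *If $u'$ is another adapted $U$-valued control and $|u_k-u_k'|\le\varepsilon$ for all $k$, then $|J^h(x,u)-J^h(x,u')|\le C(1+|x|)\varepsilon$.*

(iv) $J^h(x,u)\ge V^h(x)$.

The proof is given in the Appendix.

## 3. Upper bound

We compare the problem with step $h$ to the problem with step $\eta:=h/M$, uniformly in the integer $M$. Indices $k$ refer to the coarse grid and indices $j$ to the fine one.

### 3.1. Reordering the noise

Consider an array $(\zeta^i_p)_{1\le i\le K,\,p\ge1}$ of independent random vectors with a common law $\mu$. We call its $i$-th row the $i$-th *stack*. A *drawing rule* produces a sequence $\beta_1,\beta_2,\dots$ as follows. At step $j\ge0$, a label $i_j\in\{1,\dots,K\}$ is computed as a Borel function of $\beta_1,\dots,\beta_j$. Then $\beta_{j+1}$ is the first unused entry of stack $i_j$. Let $\mathcal H_j$ be the $\sigma$-field generated by $\beta_1,\dots,\beta_j$. The next fact is standard.

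**Lemma 3.1.** *Let $\tau$ be a bounded $(\mathcal H_j)$-stopping time. The array left after removing $\beta_1,\dots,\beta_\tau$ is independent of $\mathcal H_\tau$ and has the law of the original array. In particular, $\beta_{j+1}$ has law $\mu$ and is independent of $\mathcal H_j$.*

*Proof.* Suppose that the claim holds for $\tau=j$, as it does for $j=0$. Given $\mathcal H_j$, the label $i_j$ is fixed. The first remaining entry of that stack has law $\mu$, and its removal leaves an independent copy of the array. This proves the claim for $j+1$. For a stopping time, decompose over the events $\{\tau=j\}$. $\square$

From now on $\mu=\mathcal N(0,\eta I_m)$. Cut each stack into consecutive *packets* of $M$ entries. Step $j$ *opens* a packet if $\beta_{j+1}$ is the first entry of that packet. Let $0=j_0<j_1<\cdots$ be the opening steps, and let $P_{k+1}$ be the packet opened at step $j_k$. Let $o(j)\le j$ be the step that opened the packet containing $\beta_{j+1}$. Since $o(j)$ is determined by $i_0,\dots,i_j$, it is $\mathcal H_j$-measurable, and the $j_k$ are stopping times.

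Just before step $j_k$, exactly $k$ packets have been opened and $j_k$ entries have been used. Each stack contains at most one partly used packet. Hence

$$
0\le kM-j_k\le KM,\qquad\text{that is,}\qquad 0\le t_k-j_k\eta\le Kh. \tag{3.1}
$$

Let $\mathcal G_k$ be generated by $P_1,\dots,P_k$, and let $\Delta_{k+1}$ be the sum of the entries of $P_{k+1}$. Knowing $P_1,\dots,P_k$, one can run the drawing rule until it first calls for another packet. Therefore $j_k$, $(\beta_1,\dots,\beta_{j_k})$ and $i_{j_k}$ are Borel functions of $P_1,\dots,P_k$. This has two consequences.

First, $\mathcal H_{j_k}\subset\mathcal G_k$. Second, the sequence $(P_k)$ is itself produced by a drawing rule, applied to $K$ stacks of packets. By Lemma 3.1, $\Delta_{k+1}$ has law $\mathcal N(0,hI_m)$ and is independent of $\mathcal G_k$.

Now let $(v_j)_{j<NM}$ be an $(\mathcal H_j)$-adapted $U$-valued control such that

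$$
v_j=v_{o(j)}\qquad\text{for all }j<NM. \tag{3.2}
$$

Set $u_k:=v_{j_k}$ for $k<N$, which is well defined by (3.1). Then $(\mathcal H,\beta,v)$ is an $\eta$-system and $(\mathcal G,\Delta,u)$ is an $h$-system. We denote their states by $(X_j)$ and $(y_k)$, and we write $\varphi_j:=\varphi(j\eta,X_j,v_j)$ for $\varphi=f,\sigma,\ell$.

### 3.2. Comparison of the costs

A packet may stay open for a long time, during which the state moves. The next lemma shows that this effect is small on average.

**Lemma 3.2.** *Assume* **(H1)**, *and set $D_j:=|X_j-X_{o(j)}|+\omega\big((j-o(j))\eta\big)$. Then*

$$
\eta\sum_{j<NM}\mathbb E D_j^2\le C(1+|x|^2)\,\Phi(Kh)^2.
$$

*Proof.* Let $\tau^i_p$ be the step that opens the $p$-th packet of stack $i$, or $NM$ if this does not happen before step $NM$. These are $(\mathcal H_j)$-stopping times. At most $M$ steps $j<NM$ draw from this packet. They lie in $[\tau^i_p,\tau^i_{p+1})$ and satisfy $o(j)=\tau^i_p$. Since $M\eta=h$,

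$$
\eta\sum_{j<NM}|X_j-X_{o(j)}|^2\le h\sum_{i=1}^K\sum_p\ \max_{\tau^i_p\le j\le\tau^i_{p+1}}|X_j-X_{\tau^i_p}|^2.
$$

Apply (2.2) in the fine system, with $f_j$ and $\sigma_j$ multiplied by the indicator of $\{\tau^i_p\le j<\tau^i_{p+1}\}$. For fixed $i$, these intervals are disjoint. By Lemma 2.1(ii), the expectation of the right-hand side is therefore at most

$$
8Kh\,\eta\sum_{j<NM}\mathbb E\big[|f_j|^2+|\sigma_j|^2\big]\le C(1+|x|^2)Kh.
$$

The same grouping gives

$$
\eta\sum_{j<NM}(j-o(j))\eta\le h\sum_{i=1}^K\sum_p(\tau^i_{p+1}-\tau^i_p)\eta\le Kh.
$$

Since $NM\eta=1$ and $\omega^2$ is concave and nondecreasing, Jensen's inequality yields $\eta\sum_j\omega^2((j-o(j))\eta)\le\omega^2(Kh)$. $\square$

**Proposition 3.3.** *Assume* **(H1)**–**(H2)**, (3.2) *and $K\le N$. Then*

$$
|J^h(x,u)-J^\eta(x,v)|\le C(1+|x|^2)\,\Phi(Kh).
$$

*Proof.* Write $\Lambda:=(1+|x|^2)\Phi(Kh)^2$. Grouping the fine steps by packets, we obtain, for $k\le N$,

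$$
X_{j_k}=x+\sum_{p<k}\big(hf_{j_p}+\sigma_{j_p}\Delta_{p+1}\big)+S_k-R_k, \tag{3.3}
$$

where

$$
S_k:=\sum_{j<j_k}\Big[\eta(f_j-f_{o(j)})+(\sigma_j-\sigma_{o(j)})\beta_{j+1}\Big],\qquad
R_k:=\sum_{p<k}\sum_{\zeta}\big(\eta f_{j_p}+\sigma_{j_p}\zeta\big).
$$

The inner sum in $R_k$ runs over the entries $\zeta$ of $P_{p+1}$ that are still unused just before step $j_k$.

By (3.2) and **(H1)**, we have $|\varphi_j-\varphi_{o(j)}|\le LD_j$ for $\varphi=f,\sigma$. These differences and the event $\{j<j_k\}$ are $\mathcal H_j$-measurable. Thus (2.2) and Lemma 3.2 give $\mathbb E|S_k|^2\le C\Lambda$.

By (3.1), the sum $R_k$ has at most $KM$ terms. Their coefficients, and the positions of the entries $\zeta$ in the remaining array, are $\mathcal H_{j_k}$-measurable. By Lemma 3.1, given $\mathcal H_{j_k}$ these entries are independent with law $\mathcal N(0,\eta I_m)$. Since $Kh\le1$,

$$
\mathbb E|R_k|^2\le(Kh)^2\,\mathbb E\max_j|f_j|^2+Kh\,\mathbb E\max_j|\sigma_j|^2\le C\Lambda.
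$$

We now pass to the coarse filtration. By (3.3), the error $e_k:=y_k-X_{j_k}$ satisfies

$$
e_k=\sum_{p<k}\Big[h\big(f(t_p,y_p,u_p)-f_{j_p}\big)+\big(\sigma(t_p,y_p,u_p)-\sigma_{j_p}\big)\Delta_{p+1}\Big]-S_k+R_k.
$$

The two differences in the $p$-th term are $\mathcal G_p$-measurable. By (3.1), each is bounded by $L(|e_p|+\omega(Kh))$. Hence (2.2) gives

$$
\mathbb E|e_k|^2\le Ch\sum_{p<k}\mathbb E|e_p|^2+C\Lambda,
$$

and the discrete Grönwall lemma yields

$$
\max_{k\le N}\mathbb E|e_k|^2\le C\Lambda. \tag{3.4}
$$

At most $KM$ fine steps separate $j_N$ from $NM$. By (2.2) and Lemma 2.1(ii), $\mathbb E|X_{NM}-X_{j_N}|^2\le C\Lambda$, and so $\mathbb E|y_N-X_{NM}|^2\le C\Lambda$. By **(H2)** and the Cauchy–Schwarz inequality,

$$
\mathbb E|g(y_N)-g(X_{NM})|\le C(1+|x|)\sqrt\Lambda.
$$

For the running costs, grouping by packets gives

$$
\Big|\eta\sum_{j<NM}\ell_j-h\sum_{k<N}\ell(t_k,y_k,u_k)\Big|
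\le\eta\sum_{j<j_N}|\ell_j-\ell_{o(j)}|+h\sum_{k<N}|\ell_{j_k}-\ell(t_k,y_k,u_k)|+2Kh\max_j|\ell_j|.
$$

The last term accounts for the steps $j\ge j_N$ and for the unused entries of $P_1,\dots,P_N$. Its expectation is at most $C(1+|x|^2)Kh$.

Put $Y:=1+\max_j|X_j|+\max_k|y_k|$. The summands of the first two sums are bounded by $CYD_j$ and $CY(|e_k|+\omega(Kh))$, respectively. By Lemma 2.1(ii), Lemma 3.2 and (3.4), both terms have expectation at most $C(1+|x|)\sqrt\Lambda$. As $Kh\le\Phi(Kh)$, the proof is complete. $\square$

**Theorem 3.4.** *Assume* **(H1)**–**(H2)**, *and let $u$ be an optimal control for $V^h(x)$. There is $C$, depending only on $L$, such that*

$$
|V^h(x)-V(x)|\le C(1+|x|^2)\,\varepsilon_h,\qquad 0\le J(x,\tilde u)-V(x)\le C(1+|x|^2)\,\varepsilon_h.
$$

*Proof.* First take a single stack, so that $j_k=kM$, and the fine control $v_j=u_{\lfloor j/M\rfloor}$. Proposition 3.3 gives $J^\eta(x,v)\le V^h(x)+C(1+|x|^2)\Phi(h)$. Letting $M\to\infty$ and using ([4], Lem. 5.1), we get

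$$
V(x)\le J(x,\tilde u)\le V^h(x)+C(1+|x|^2)\,\varepsilon_h. \tag{3.5}
$$

For the other direction, let $K$ be the largest integer in $[1,N]$ with $\delta_K\ge\Phi(Kh)$. Then $\Phi(Kh)\le\varepsilon_h$. We claim that $U$ has a $2\varepsilon_h$-net with at most $K$ points.

If $K=N$, then $\varepsilon_h=1$ and any one point will do. If $K<N$, then $\delta_{K+1}<\Phi((K+1)h)$, so $\delta_{K+1}\le\varepsilon_h$. A maximal subset of $U$ with mutual distances greater than $\delta_{K+1}$ has at most $K$ points and is a $\delta_{K+1}$-net. This proves the claim.

Take an optimal control for $V^\eta(x)$, and replace each of its values by the first nearest point of the net. By Lemma 2.1(iii), the resulting control $v$ satisfies

$$
J^\eta(x,v)\le V^\eta(x)+C(1+|x|)\varepsilon_h.
$$

Each $v_j$ is a Borel function of the preceding increments. We may therefore define a drawing rule by taking as $i_j$ the index of $v_j(\beta_1,\dots,\beta_j)$ in the net. By Lemma 3.1, using the increments $\beta_j$ does not change the cost, and (3.2) holds. Lemma 2.1(iv) and Proposition 3.3 now give

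$$
V^h(x)\le V^\eta(x)+C(1+|x|^2)\,\varepsilon_h.
$$

Let $M\to\infty$, use ([4], Thm. 5.2), and combine with (3.5). Both limits are taken for a fixed problem, so no uniformity is required from [4]. $\square$

## 4. Lower bounds

In the rest of the paper, unless stated otherwise, $c$ and $C$ denote positive absolute constants. Fix an even $C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac13,\frac13]$, and satisfies $|\vartheta'|\le13$.

### 4.1. Clocks

Our examples must supply new directions for the noise at short intervals of time. This is done either by the time variable itself or by an uncontrolled part of the state.

Let $W'$ be a three-dimensional standard Brownian motion, and set $Z:=W'/2$. A *clock of size $B$* consists of $B$ deterministic subintervals of $[0,1]$, called *windows*, with disjoint interiors and a common length $\tau$, together with a finite family $(\chi_q)_{q\in Q}$ of smooth functions $[0,1]\times\mathbb R^3\to[0,1]$ with disjoint supports. We associate two random integers with a clock.

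- $\Gamma$ is the number of $q\in Q$ such that $\chi_q(t,Z_t)=1$ throughout some window. We call such $q$ *good*. Since the supports are disjoint, $\Gamma\le B$.
- $\nu$ is the least number of intervals into which $[0,1]$ can be divided so that, on each of them, at most one function $t\mapsto\chi_q(t,Z_t)$ is not identically zero.

**Lemma 4.1.** *There is an absolute constant $\gamma\in(0,1)$ such that, for every $B\ge1$, there are two clocks of size $B$ satisfying*

$$
\sqrt{\frac{2\tau}{\pi B}}\ \mathbb E\Gamma\ge4\gamma,\qquad \mathbb E\nu\le\frac B{\gamma^2}, \tag{4.1}
$$

*and, respectively:*

(a) *the $\chi_q$ depend only on $t$, $|\chi_q'|\le B/\gamma$, and $\#Q=B$;*

(b) *the $\chi_q$ depend only on $z$, $|\nabla\chi_q|\le\sqrt B/\gamma$, and $\#Q\le CB^{3/2}$.*

*Proof.* (a) Take $\chi_q(t):=\vartheta(Bt-q+\frac12)$ for $q=1,\dots,B$. As windows, take the middle halves of the intervals $[(q-1)/B,q/B]$. Then $\tau=1/(2B)$ and $\Gamma=\nu=B$. The first expression in (4.1) equals $1/\sqrt\pi$, and $|\chi_q'|\le13B$.

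(b) Let $\kappa\in(0,\frac12]$ be chosen below, and set

$$
\rho:=\sqrt{\kappa/B},\qquad Q:=\{q\in\mathbb Z^3:\rho q\in[-1,1]^3\},\qquad \chi_q(z):=\vartheta(|z/\rho-q|).
$$

Then $\rho^{-3}\le\#Q\le27\rho^{-3}$ and $|\nabla\chi_q|\le13\sqrt{B/\kappa}$. The windows are $[s_b,s_b+\rho^2]$, where $s_b:=\frac12+\frac{b-1}{2B}$ and $b=1,\dots,B$.

Let $A_b$ be the event that $Z_{s_b}$ is within $\rho/8$ of a point of $\rho Q$, and that $Z$ stays within $\rho/8$ of $Z_{s_b}$ during the $b$-th window. On $A_b$, the corresponding $q$ is good. The density of $Z_{s_b}$ on $[-2,2]^3$ is bounded below by an absolute constant, so the first condition has probability at least $c\rho^3\#Q\ge c$. The second condition is independent of the first and, by Brownian scaling, has a fixed positive probability. Hence $\mathbb P(A_b)\ge p_0$, where $p_0>0$ does not depend on $B$ or $\kappa$.

If $A_b$ and $A_{b'}$ occur with the same $q$, where $b<b'$, then $|Z_{s_{b'}}-Z_{s_b}|\le\rho/4$. This increment is Gaussian with covariance $\frac{b'-b}{8B}I_3$. The probability of such a coincidence is thus at most

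$$
C\rho^3\Big(\frac B{b'-b}\Big)^{3/2}=C\kappa^{3/2}(b'-b)^{-3/2}.
$$

The number $\Gamma$ is at least the number of events $A_b$ that occur, minus the number of coinciding pairs. Since $\sum_{p\ge1}p^{-3/2}<\infty$,

$$
\mathbb E\Gamma\ge B\,(p_0-C\kappa^{3/2}).
$$

Fix $\kappa$ so small that this is at least $p_0B/2$. As $\tau=\kappa/B$, the first expression in (4.1) is then at least $p_0\sqrt{\kappa/(2\pi)}$.

It remains to bound $\nu$. The supports of the $\chi_q$ lie in closed balls at mutual distance at least $\rho/3$. Let $T_1$ be the first time at which $Z$ is in one of these balls. Let $T_{p+1}$ be the first time after $T_p$ at which $Z$ is in a ball other than the one containing $Z_{T_p}$. Then $\nu\le1+\#\{p\ge1:T_{p+1}\le1\}$. By orthogonality of martingale increments,

$$
\frac{\rho^2}9(\mathbb E\nu-1)\le\sum_{p\ge1}\mathbb E|Z_{T_{p+1}\wedge1}-Z_{T_p\wedge1}|^2\le\mathbb E|Z_1|^2=\frac34.
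$$

Thus $\mathbb E\nu\le8B/\kappa$. A sufficiently small $\gamma$ meets all the requirements. $\square$

### 4.2. Sparse and spread states

Let $d\in(0,1]$, and let $u^1,\dots,u^K\in U$ have mutual distances at least $d$. The functions $\psi_i(u):=\vartheta(|u-u^i|/d)$ are smooth and have disjoint supports. They satisfy $\psi_i(u^i)=1$ and $|\nabla\psi_i|\le13/d$.

Fix a clock of size $B$ and an amplitude $a>0$. Let $W^0$ be a scalar Brownian motion independent of $W'$. We consider the state $y=(z,w)\in\mathbb R^3\times\mathbb R^{Q\times\{1,\dots,K\}}$, started at $0$, with dynamics

$$
\mathrm dz=\tfrac12\,\mathrm dW',\qquad \mathrm dw_{q,i}=a\,\chi_q(t,z)\,\psi_i(u)\,\mathrm dW^0. \tag{4.2}
$$

For clock (a), we omit $z$ and $W'$. Define a norm by

$$
\|w\|:=\frac1{\sqrt{BK}}\ \max_{\#S\le BK}\ \sum_{(q,i)\in S}|w_{q,i}|.
$$

The Cauchy–Schwarz inequality gives

$$
\|w\|\le|w|,\qquad \|w\|\le\sqrt{\frac{\#\operatorname{supp}w}{BK}}\ |w|. \tag{4.3}
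$$

**Lemma 4.2.** *For either clock of Lemma 4.1, the following hold.*

(i) *There is a deterministic control $u^*$ for which $\mathbb E\|w(1)\|\ge4\gamma a$.*

(ii) *For every discrete control, the Euler scheme with $N$ steps satisfies $\mathbb E\|w_N\|\le a\sqrt{N/(BK)}$.*

(iii) *For every control with $N$ pieces, the solution of* (4.2) *satisfies*

$$
\mathbb E\|w(1)\|\le a\sqrt{\frac N{BK}+\frac1{\gamma^2K}}.
$$

*Proof.* (i) In each window, let $u^*$ take each value $u^i$ during a time $\tau/K$. Elsewhere, set $u^*=u^1$. Given $Z$, the coordinate $w_{q,i}(1)$ is a centered Gaussian variable, with variance at least $a^2\tau/K$ if $q$ is good. The set $S$ of pairs $(q,i)$ with $q$ good is determined by $Z$ and has $\Gamma K\le BK$ elements. Therefore

$$
\mathbb E\|w(1)\|\ge\frac{K\,\mathbb E\Gamma}{\sqrt{BK}}\ \sqrt{\frac2\pi}\ a\sqrt{\frac\tau K}
=a\sqrt{\frac{2\tau}{\pi B}}\ \mathbb E\Gamma\ge4\gamma a.
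$$

(ii) At any point $(t,z,u)$, at most one product $\chi_q\psi_i$ is nonzero. Each Euler step thus changes at most one coordinate of $w$. It follows that $\#\operatorname{supp}w_N\le N$ and $\mathbb E|w_N|^2\le a^2$. Now use (4.3).

(iii) The pieces of the control and the $\nu$ intervals of the clock divide $[0,1]$ into at most $N+\nu$ intervals. In the interior of each, at most one of the integrands $a\chi_q\psi_i$ is not identically zero. A stochastic integral vanishes almost surely on the event where its quadratic variation vanishes. Hence $\#\operatorname{supp}w(1)\le N+\nu$ almost surely. Since $\mathbb E|w(1)|^2\le a^2$, the claim follows from (4.3), the Cauchy–Schwarz inequality and (4.1). $\square$

**Theorem 4.3.** *There are absolute constants $c,C,K_0>0$ with the following property. For all $U$, $\omega$ and $1\le K\le N$, there are two problems satisfying* **(H1)**–**(H2)** *with $L=1$:*

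(a) *one with $m=1$, $n\le CN$ and $\sigma$ independent of the state, for which*

$$
V^h(0)-V(0)\ge c\min\{\delta_K,\omega(Kh)\};
$$

(b) *one with autonomous data, $m=4$ and $n\le CN^{3/2}$, for which*

$$
V^h(0)-V(0)\ge c\min\{\delta_K,\sqrt{Kh}\}.
$$

*In both, the data are $C^\infty$, $f=0$, $\ell=0$, $|\sigma|\le1$, and $g$ is concave and $1$-Lipschitz. If $K\ge K_0$, the same lower bounds hold for $J(0,u)-V(0)$, for every control $u$ with $N$ pieces.*

*Proof.* Let $d\le1$ be the minimum appearing in (a) or in (b). We may suppose that $d>0$, since otherwise zero data will do. Choose $K$ points of $U$ at mutual distance at least $d$. Consider (4.2) with the corresponding clock and with

$$
B:=\Big\lceil\frac N{\gamma^2K}\Big\rceil\le\frac2{\gamma^2Kh},\qquad a:=\frac{\gamma^3d}{26}.
$$

Let $g$ be a mollification of $y\mapsto-\|w\|$ at uniform distance at most $\gamma a/2$ from it. By (4.3), $g$ is concave and $1$-Lipschitz, and **(H2)** holds with $L=1$ and $\ell=0$.

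We check **(H1)**. Since the supports are disjoint,

$$
|\sigma|^2\le\tfrac34+a^2\le1,\qquad |\sigma_u|\le13a/d\le\tfrac12.
$$

In case (b), the data are autonomous, and $d\le\sqrt{Kh}$ gives $|\sigma_y|\le a\sqrt B/\gamma\le\frac12$. In case (a), we have $\sigma_y=0$, and $d\le\omega(Kh)$ gives

$$
|\sigma(t,u)-\sigma(s,u)|\le a\min\Big\{\frac B\gamma|t-s|,\,2\Big\}
\le\omega(Kh)\min\Big\{\frac{|t-s|}{Kh},\,1\Big\}\le\omega(|t-s|).
$$

The last inequality holds because $\omega$ is concave and nondecreasing, with $\omega(0)=0$. The dimension is $BK\le CN$ in case (a), and $3+K\#Q\le CN^{3/2}$ in case (b).

Since $N/(BK)\le\gamma^2$, parts (i) and (ii) of Lemma 4.2 yield

$$
V(0)\le J(0,u^*)\le-\tfrac72\gamma a,\qquad V^h(0)\ge-\tfrac32\gamma a.
$$

If $K\ge K_0:=\gamma^{-4}$ and $u$ has $N$ pieces, part (iii) yields $J(0,u)\ge-(\sqrt2+\frac12)\gamma a$, and so

$$
J(0,u)-J(0,u^*)\ge\gamma a. \tag{4.4}
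$$

The theorem follows with $c=\gamma^4/26$. $\square$

**Remark 4.4.** Problem (a) also satisfies the additional assumptions (H3) and (H4) of [4], namely semiconcavity of the costs and bounded second derivatives of the dynamics in the state. Indeed, $g$ is concave and the dynamics do not depend on the state. When $\omega(s)\ge\sqrt s$ on $[0,1]$, these assumptions therefore do not improve the rate $\varepsilon_h$. We do not know whether they improve it for autonomous data.

## 5. The rate of convergence

For fixed $U$ and $\omega$, define the worst-case error

$$
\mathcal E_h:=\sup|V^h(0)-V(0)|,
$$

where the supremum runs over all $n,m\ge1$ and all data satisfying **(H1)**–**(H2)** with $L=1$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for every non-empty compact subset $U$ of the unit ball of any $\mathbb R^r$, every $\omega$ as in Section 2.3 and every $h=1/N$,*

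$$
c\,\varepsilon_h\le\mathcal E_h\le C\,\varepsilon_h,
$$

*where $\varepsilon_h$ is given by* (2.1).

*Proof.* The upper bound is Theorem 3.4. For the lower bound, take $K$ attaining the maximum in (2.1). Use Theorem 4.3(a) if $\omega(Kh)\ge\sqrt{Kh}$, and Theorem 4.3(b) otherwise. $\square$

**Corollary 5.2.** *Let $\omega(s)=s^\alpha$ with $0<\alpha\le\frac12$, or let $\omega=0$ and set $\alpha:=\frac12$.*

(i) *If $U\subset\mathbb R^r$ contains a ball of radius $\rho_0$, then*

$$
c\,\rho_0\,h^{\frac\alpha{1+\alpha r}}\le\mathcal E_h\le C\,h^{\frac\alpha{1+\alpha r}}.
$$

*For $\alpha=\frac12$, the exponent is $1/(r+2)$. If $N$ is large enough in terms of $r$ and $\alpha$, there is also a problem in the same class for which every control with $N$ pieces satisfies*

$$
J(0,u)-V(0)\ge c\,\rho_0\,h^{\frac\alpha{1+\alpha r}}.
$$

(ii) *If $U$ is an orthonormal basis of $\mathbb R^r$, then $c\min\{1,rh\}^\alpha\le\mathcal E_h\le C\min\{1,rh\}^\alpha$.*

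*Proof.* In all cases $\Phi(s)=s^\alpha$ on $[0,1]$.

(i) Open balls of radius $\delta/2$ around $\delta$-separated points of $U$ are disjoint, and for $\delta\le2$ they lie in the ball of radius $2$. Balls of radius $\delta$ around a maximal $\delta$-separated set cover $U$. Comparing volumes gives

$$
\rho_0K^{-1/r}\le\delta_K\le4K^{-1/r}.
$$

The decreasing function $K^{-1/r}$ and the increasing function $(Kh)^\alpha$ meet at $K_*:=N^{\alpha r/(1+\alpha r)}\in[1,N]$, where both equal $h^{\alpha/(1+\alpha r)}$. Taking $K=\lfloor K_*\rfloor\ge K_*/2$ for the lower bound, we obtain

$$
\tfrac12\rho_0\,h^{\frac\alpha{1+\alpha r}}\le\varepsilon_h\le4\,h^{\frac\alpha{1+\alpha r}}.
$$

This $K$ is at least $K_0$ for large $N$, so the last assertion follows from Theorem 4.3.

(ii) Here $\delta_K\ge\sqrt2$ for $K\le r$, and $\delta_K=0$ for $K>r$. Hence $\varepsilon_h=\min\{1,rh\}^\alpha$. $\square$

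**Remark 5.3.** With $\omega(s)=\sqrt s$ and the sign of the cost reversed, the problems of Theorem 4.3(a) satisfy the hypotheses of [7] with constants equal to $1$. The constant in the estimate $Ch^{1/4}$ of ([7], Thm. 2.1) is described there in terms of the bounds on the data, the dimension being fixed. It necessarily depends on the dimension as well. Indeed, let $U$ be the unit ball of $\mathbb R^r$ with $r\ge3$. Our examples have dimension of order $N$, and piecewise constant controls lose at least $cN^{-1/(r+2)}$. The constant must therefore grow at least like $n^{1/4-1/(r+2)}$.

The examples above change with $N$. Our last result combines them into one problem with an infinite dimensional state.

**Corollary 5.4.** *Let $U$ be the closed unit ball of $\mathbb R^r$, and let $W$ be a scalar Brownian motion. There are a separable Hilbert space $H$, a concave $1$-Lipschitz function $g:H\to\mathbb R$, and a bounded map $\sigma:[0,1]\times U\to H$ satisfying*

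$$
|\sigma(t,u)-\sigma(s,v)|\le|t-s|^{1/2}+|u-v|,
$$

*with the following property. For the cost $J(u):=\mathbb E\,g\big(\int_0^1\sigma(t,u(t))\,\mathrm dW(t)\big)$ and every $N\ge2$,*

$$
c_r\,\frac{N^{-1/(r+2)}}{(\log N)^3}\le\inf_{u\text{ with }N\text{ pieces}}J(u)-\inf_{u\in\mathcal U}J(u)\le C\,N^{-1/(r+2)},
$$

*where $c_r>0$ depends only on $r$.*

*Proof.* Let $(\sigma^p,g^p)$ be the data of Theorem 4.3(a) for $\omega(s)=\sqrt s$, for $2^p$ steps, and for $K=\lfloor2^{pr/(r+2)}\rfloor$. Denote their state space by $\mathbb R^{n_p}$. We keep the indices $p\ge p_1$, where $p_1=p_1(r)\ge1$ is so large that $K\ge K_0$. After subtracting constants, we may assume that $g^p(0)=0$. By construction, $\sigma^p$ vanishes at $t=0$ and at $t=1$.

Let $H:=\bigoplus_{p\ge p_1}\mathbb R^{n_p}$ and $I_p:=[\frac1{p+1},\frac1p]$, and let $\lambda_p:=\frac1{p(p+1)}$ be the length of $I_p$. For $t\in I_p$, define $\sigma(t,u)$ as the following vector of the $p$-th summand:

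$$
\sigma(t,u):=\sqrt{\lambda_p}\ \sigma^p\Big(\frac{t-1/(p+1)}{\lambda_p},\,u\Big).
$$

Set $\sigma=0$ at all other times, and define

$$
g(y):=\sum_{p\ge p_1}\lambda_p^{3/2}\,g^p(y^p/\lambda_p).
$$

The function $g$ is concave. It is $1$-Lipschitz by the Cauchy–Schwarz inequality, since $\sum_p\lambda_p\le1$.

The required bound on $\sigma$ holds within each $I_p$ by scaling. If $s$ and $t$ do not lie in a common $I_p$, then $\sigma(s,u)$ and $\sigma(t,u)$ are orthogonal. Since $\sigma$ vanishes at the endpoints of every $I_p$,

$$
|\sigma(t,u)-\sigma(s,u)|^2=|\sigma(t,u)|^2+|\sigma(s,u)|^2\le|t-s|.
$$

By Brownian scaling, $y^p(1)/\lambda_p$ is the final state of the $p$-th problem, driven by the rescaled restrictions of $W$ and $u$ to $I_p$. Let $u$ have $N$ pieces, and take $p:=\max\{p_1,\lceil\log_2N\rceil\}$. Define $u'$ as the rescaled deterministic control $u^*$ on $I_p$, and as the process $u$ elsewhere. This changes only the $p$-th component of the final state.

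The rescaled restriction of $u$ has at most $2^p$ pieces. It may depend on the noise before $I_p$, but the proof of Lemma 4.2(iii) applies in any filtration for which the driving process is a Brownian motion. Thus (4.4) gives

$$
J(u)-J(u')\ge c\,\lambda_p^{3/2}\,2^{-p/(r+2)}\ge c_r\,N^{-1/(r+2)}(\log N)^{-3}.
$$

For the upper bound, discard the summands with $p>p_2$. This changes the cost of every control by at most $\sum_{p>p_2}\lambda_p^{3/2}$. What remains is a finite dimensional problem satisfying **(H1)**–**(H2)** with $L=1$ and $\omega(s)=\sqrt s$. Apply Theorem 3.4, whose constant does not depend on $p_2$, and let $p_2\to\infty$. $\square$

## Appendix

*Proof of Lemma 2.1.* (i) Since $Nh=1$, we have $|h\sum_{k<p}a_k|^2\le h\sum_{k<N}|a_k|^2$. The norm of the martingale $\sum_{k<p}b_k\Delta_{k+1}$ is a nonnegative submartingale, and its second moment at time $N$ is $h\sum_k\mathbb E|b_k|^2$. Doob's inequality, with constant $4$, gives (2.2).

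(ii) Let $m_p:=\mathbb E\max_{k\le p}|y_k|^2$. Applying (2.2) to the coefficients of the first $p$ steps and using **(H1)**, we get

$$
m_p\le2|x|^2+Ch\sum_{k<p}(1+m_k).
$$

The discrete Grönwall lemma gives the claim. Only **(H1)** has been used so far.

(iii) Let $y'$ be the state associated with $u'$. In the same way,

$$
\mathbb E|y_p-y_p'|^2\le Ch\sum_{k<p}\big(\mathbb E|y_k-y_k'|^2+\varepsilon^2\big),
$$

so $\max_p\mathbb E|y_p-y_p'|^2\le C\varepsilon^2$. The bound on the costs follows from **(H2)**, part (ii) and the Cauchy–Schwarz inequality.

(iv) Let $V^h_k$ be the discrete value function with initial time $t_k$, so that $V^h_0=V^h$ and $V^h_N=g$. These functions are continuous and have quadratic growth ([4], Lem. 3.1). Since $y_k$ and $u_k$ are $\mathcal G_k$-measurable and $\Delta_{k+1}$ is independent of $\mathcal G_k$, the Dynamic Programming Principle gives

$$
V^h_k(y_k)\le h\,\ell(t_k,y_k,u_k)+\mathbb E\big[V^h_{k+1}(y_{k+1})\,\big|\,\mathcal G_k\big].
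$$

Take expectations and sum over $k$. $\square$
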